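# Optimal Per-Source Communication for Edge-based $k$-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$-means clustering of $n$ high-dimensional points spread over $m$ data sources, and ask how few bits each source can exchange with an edge server. Dimensionality reduction (DR) and quantization (QT) suggest about $\epsilon^{-2}\log k$ bits for a $(1+\epsilon)$-approximation. One may hope that coarser summaries suffice when there are many sources, because their errors can average out. We determine this tradeoff. For large $k$ and additive error $n/k^2$, we show that: (i) with polynomially many sources, one message of $O(\epsilon^{-2}\log k)$ bits per source suffices; (ii) every protocol in which each source exchanges at most $B$ bits, in any number of rounds, satisfies $B+\log m=\Omega(\epsilon^{-2}\log k)$; and (iii) the additive error of one-round locally private $k$-means must contain a factor $k^{\Omega(1/\epsilon^2)}$, which is also tight. The lower bounds are unconditional. They rest on a new pair of distributions on strings that agree on every set of linearly many positions, yet are separated with a constant gap by very short certificates.

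## 1 Introduction

In edge-based machine learning, weak devices collect data and leave the computation to a nearby server. Lu et al. [1] studied $k$-means in this setting. They aimed for a communication cost per source that is independent of the cardinality $n$ and the dimension $d$. They also asked how a bit budget should be divided among DR, cardinality reduction (CR), and QT.

This raises a basic question: can more sources compensate for shorter messages? For $k=1$ they can, since the mean can be estimated from one bit per source. For general $k$, a Johnson–Lindenstrauss (JL) projection to $O(\epsilon^{-2}\log(k/\epsilon))$ dimensions preserves all clustering costs [2]. The known optimality results for JL projections concern accuracy on individual points. They do not rule out a server that combines many inaccurate summaries into an accurate clustering.

We show that no such shortcut exists. If the messages are shorter than a constant fraction of the JL rate, the number of sources must jump from $\mathrm{poly}(k,d)$ to $k^{\Theta(1/\epsilon^2)}$. This holds for every encoding, and even for interactive protocols.

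### 1.1 Summary of Contributions

The points lie in the unit ball. The goal is a cost of at most $(1+\epsilon)\mathrm{OPT}+n/k^2$, and $B$ bounds the number of bits on each source's link.

1) We give a one-round algorithm that combines DR, QT, and CR. It has $B=O(\epsilon^{-2}\log(k/\epsilon))$ with $\mathrm{poly}(k,d)$ sources, and each further bit saved doubles the number of sources it needs (Theorem 4.1).

2) Our main result is the matching lower bound
$$B+\log m=\Omega(\epsilon^{-2}\log k)$$
for $k\ge k_0(\epsilon)$, where $\log k_0(\epsilon)=\epsilon^{-o(1)}$ (Theorem 6.2). For $k$ only polynomial in $1/\epsilon$, we obtain $\Omega(\epsilon^{-2+\delta}\log k)$ for every fixed $\delta>0$ (Theorem 6.3).

3) We construct two distributions on strings of length $s$ that are $\Omega(s)$-wise indistinguishable and are separated by certificates of size $s^{o(1)}$ (Theorem 5.1). The linear order is what makes the main bound tight up to a constant factor.

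4) We determine the exponent of $k$, up to a constant factor, in the additive error of one-round locally private $(1+\epsilon)$-approximate $k$-means (Theorem 7.1).

**Roadmap.** Sections 2–3 give the background and the model. Section 4 presents the algorithm, Section 5 the hard distributions, and Section 6 the lower bounds. Section 7 treats local privacy, and Section 8 concludes. All proofs are in Appendix A.

## 2 Related Work

**Dimensionality reduction:** The JL rate is optimal for embedding or sketching all distances of a point set [3], [4]. Closest to our problem, Andoni, Indyk, and Pătraşcu [5] showed that a party holding a near-neighbor query against $k$ points must send $\Omega(\epsilon^{-2}\log k)$ bits, unless the other party sends polynomially many. That bound concerns one query answered with constant advantage. We must rule out advantages as small as $1/m$.

**Algorithms in the distributed setting:** Distributed coresets [6], [7] and bounds on sketch size [9] address the total number of bits. A purely multiplicative guarantee costs $\Omega(mk)$ bits in total [8], so an additive error is necessary for $B=o(k)$. Once it is allowed, sampling makes the total cost independent of $m$. Bounds on the total then say nothing about $B$ for large $m$.

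**Local privacy:** One-round algorithms achieve additive error $k^{O_\epsilon(1)}\tilde O(\sqrt{nd})$ [10] and $k^{\tilde O(1/\epsilon^2)}\tilde O(\sqrt{nd})$ [11], against a lower bound of $\Omega(\sqrt n)$ [12]. Moment matching and factorization norms give one-round lower bounds for other problems [13], [14].

**Approximate degree:** Bounded indistinguishability is dual to approximation by polynomials [15]. The OR of $s$ bits has approximate degree $\Theta(\sqrt s)$ [16]. Bun and Thaler [17] reached $s^{1-\delta}$ for constant-depth circuits, and Sherstov [18] did so for constant-width DNF formulas.

We follow the scheme of [17], which repeatedly composes with a sparse gadget and re-encodes the result as a list. We also use variants of Špalek's dual polynomial [19], the Razborov–Sherstov correction [20], and the pattern matrix method [21].

*Limitations & improvements:* The amplification steps in [17], [18] lose factors that grow with $s$. We insert an error-correcting code whose length multiplies the string length, the order of indistinguishability, and the certificate size alike. The remaining losses are independent of $s$ and can be made summable.

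## 3 Background and Formulation

### 3.1 Notations & Definitions

For a multiset $P$ of $n$ points in the unit ball of $\mathbb R^d$ and a set $X$ of at most $k$ centers, let
$$\mathrm{cost}(P,X)=\sum_{p\in P}\min_{x\in X}\|p-x\|^2 ,$$
and let $\mathrm{OPT}$ be its minimum over $X$. We write $[s]=\{1,\dots,s\}$ and $(a)_e=a(a-1)\cdots(a-e+1)$. The symbol $\log$ denotes the base-2 logarithm. Unless stated otherwise, constants are absolute.

### 3.2 Problem Statement

Each of $m$ sources holds $n/m$ points of $P$ and has a private link to the server. All parties have shared and private randomness. We use two performance metrics.

- *Approximation error:* A protocol is an $(\epsilon,\eta)$-approximation if, on every input, with probability at least $2/3$ the server outputs $X$ with $\mathrm{cost}(P,X)\le(1+\epsilon)\mathrm{OPT}+\eta n$. The guarantee for quantized data in [1] has the same form.
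- *Load:* A protocol has load $B$ if each link carries at most $B$ bits, counting both directions.

Formally, once the shared randomness is fixed, the transcript of a link is a leaf of a binary tree of depth at most $B$. Each inner node belongs to the source or to the server. The source's bits depend on its data, its randomness, and that link's transcript. The server's bits may depend on everything it has seen.

### 3.3 Why Many Sources Are Needed

Algorithms 1–4 of [1] apply one projection $\pi$ to all the data and lift the computed centers by an inverse of $\pi$. Their stated guarantees do not hold, because the proofs apply the JL lemma to lifted centers that depend on $\pi$. For example, let $k=1$ and let all points equal $p$. Then $\mathrm{OPT}=0$, but $\pi(p)$ does not determine $p$.

More generally, let $p$ range over $2^d$ points at mutual distance at least $1/2$. This shows that $mB\ge d-1$ whenever $\eta<1/16$. A load independent of $d$ is therefore possible only with many sources.

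## 4 Joint DR, QT, and CR in One Round

We give each source its own projection, which removes the need for lifting. The algorithm combines three known devices: distance tests at a given scale [22], periodic one-bit quantization [23], and shortening messages by rejection [24].

Set $\delta=\epsilon/8$, $d'=\lceil50\delta^{-2}\ln(36k/\delta)\rceil$, and $J=\max\{0,d'+1-B\}$. Define
$$H(\rho)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{e^{-j^2\rho^2/2}}{j^2}.$$

A *random sketch* is drawn as follows. Take $r>0$ with $r^2$ uniform on $(0,4]$, standard Gaussian vectors $g_1,\dots,g_{d'}$, and uniform phases $u_1,\dots,u_{d'}\in[0,2\pi)$. Put
$$\mathrm{sk}(p)=\big(\operatorname{sign}\cos(\langle g_j,p\rangle/r+u_j)\big)_{j\le d'} .$$
A set $X$ is *far* from $\mathrm{sk}(p)$ if, for every $x\in X$, the string $\mathrm{sk}(x)$ differs from $\mathrm{sk}(p)$ in more than $d'H(1)$ positions.

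> **Algorithm 1: One-round $k$-Means with Load $B$**
>
> *Shared randomness:* for each source $i$, an independent sketch $\mathrm{sk}_i$ and a uniform string $a_i\in\{\pm1\}^J$.
>
> *Source $i$:*
> 1. Pick a uniform local point $p_i$ and compute $\mathrm{sk}_i(p_i)$.
> 2. If the sketch begins with $a_i$, send 1 followed by its other $d'-J$ bits. Otherwise send 0.
>
> *Server:*
>
> 3. Among all sets $X$ of at most $k$ points of an $\eta/100$-net of the unit ball, return one that is far from the fewest received sketches.

**Lemma 4.1.** *Let $p$ and $X$ lie in the unit ball, with $1\le|X|\le k$, and let $\Delta=\min_{x\in X}\|p-x\|^2$. Then*
$$(1-\delta)^2\Delta\le4\Pr[X\text{ is far from }\mathrm{sk}(p)]\le(1+3\delta)\Delta .$$

**Theorem 4.1.** *Let $\epsilon,\eta\in(0,1)$ and $B\ge1$. Algorithm 1 has load at most $B$ and takes $O(dd')$ arithmetic operations per source. It is an $(\epsilon,\eta)$-approximation whenever*
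$$m\ge C\,2^{J}\,kd\,\eta^{-2}\log(2/\eta).$$

*Remark:* As in [1], we do not restrict the server's computation. With $B=d'+1$, the load is independent of $n$, $d$, and $\eta$.

## 5 Indistinguishable Distributions with Short Certificates

**Definition 5.1.** An *$(s,t,w)$-pair* consists of a finite alphabet $\Sigma$, two distributions $\mu_0,\mu_1$ on $\Sigma^s$, and a nonempty family $\mathcal F$ of $w$-element subsets of $\Sigma$, called certificates. The two distributions must have the same marginal on every set of fewer than $t$ positions. The *value* of a string is
$$\mathrm{val}(x)=\max_{F\in\mathcal F}\frac{|F\cap\{x_1,\dots,x_s\}|}{w},$$
and the *gap* of the pair is $\mathbb E_{\mu_1}\mathrm{val}-\mathbb E_{\mu_0}\mathrm{val}$.

Section 6 turns a pair with constant gap into a lower bound of order $(t/w)\log k$ at accuracy $\epsilon\approx\sqrt{w/s}$. The case $w=1$ corresponds to the set-disjointness instance of [5]. There the value is an OR, so $t=O(\sqrt s)$, and the bound is only $\epsilon^{-1}\log k$. To reach the JL rate we need $t=\Omega(s)$.

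### 5.1 Building Blocks

The first lemma hides a bit in a count whose mean is far below the number of matched moments.

**Lemma 5.1.** *Let $D,T\ge2$ be integers and $M=8DT^2$. There are distributions $\phi_0,\phi_1$ on $\{0,\dots,M\}$ with equal moments up to order $T$, mean at most $4\sqrt T$, $\phi_1(0)=0$, and $\phi_0(0)\ge1-1/D$.*

The second lemma spreads a symbol over many positions.

**Lemma 5.2.** *Let $D\ge128$ and $\tau\ge1$ be integers, let $\ell=\tau D^3$, and let $q\in[3D^3,6D^3]$ be prime. There is a linear map $\mathrm{Enc}:\mathbb F_q^{3\tau}\times\mathbb F_q^{3\tau}\to\mathbb F_q^\ell$ such that:*

1. *for fixed $\sigma$ and uniform $r$, any $\tau$ coordinates of $\mathrm{Enc}(\sigma,r)$ are jointly uniform;*
2. *the images of distinct inputs agree in fewer than $\ell/D$ coordinates.*

The third lemma removes rare large configurations while keeping the moments exactly equal. For a vector $Z$ of nonnegative integers, let $|Z|$ be the sum of its entries.

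**Lemma 5.3.** *Let $\pi_0,\pi_1$ be finitely supported distributions on $\mathbb Z_{\ge0}^\Omega$ with equal moments of degree less than $t'$. Let $s'\ge t'$ and*
$$\beta=\sum_{b=0}^1\mathbb E_{\pi_b}\Big[\Big(1+\frac{(2|Z|)^{t'}}{t'!}\Big)\mathbf 1\{|Z|>s'\}\Big].$$
*Suppose $f:\mathbb Z_{\ge0}^\Omega\to[0,1]$ satisfies $\mathbb E_{\pi_1}f-\mathbb E_{\pi_0}f=\gamma>2\beta$. Then there are distributions $\pi_0',\pi_1'$ on $\{|Z|\le s'\}$ with equal moments of degree less than $t'$ and with $\mathbb E_{\pi_1'}f-\mathbb E_{\pi_0'}f\ge\gamma-2\beta$.*

### 5.2 Repeated Amplification

**Lemma 5.4.** *Suppose there is an $(s,t,w)$-pair with $s\ge w$ and gap $\gamma\ge1/2$. Let $D\ge128$ and $T\ge2$ be integers, and let $\tau=\lceil\log(s|\Sigma|)\rceil$. Then there is an $(s',t',w')$-pair with gap at least $\gamma-6/D$ and*
$$t'=t\tau T,\qquad w'=w\tau D^3,\qquad \frac{s'}{t'}\le\frac{97D^6}{\sqrt T}\cdot\frac st+64D^2T^4 .$$
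*Moreover, $t'$, $w'$, and the new alphabet size are all at most $s'$.*

The factor $\tau$ cancels from both $s'/t'$ and $t'/w'$. Each step multiplies $t/w$ by $T/D^3$ and shrinks the previous value of $s/t$, at the price of an additive overhead. We apply the steps with decreasing $T$, so that later steps absorb the overhead of earlier ones.

**Theorem 5.1.** *There is a constant $C_0$ such that, for every sufficiently large $R$, there is an $(s,t,w)$-pair with gap at least $1/2$ and*
$$R/2\le t/w\le R,\qquad t\le s\le C_0t,\qquad|\Sigma|\le s,\qquad w\log s\le2^{O((\log\log R)^2)} .$$

## 6 Lower Bounds across Multiple Data Sources

### 6.1 From Strings to Points

Fix an $(s,t,w)$-pair with gap $\gamma>0$ and $s\ge16w$. Identify $\Sigma$ with $\mathbb Z_Q$. Put
$$V_b=\mathbb E_{\mu_b}\mathrm{val},\qquad\theta=\sqrt{w/s},\qquad\zeta=c_1\gamma\theta,\qquad N=\lceil k^{1/(2w)}\rceil,$$
where $c_1\le1/100$ is a small constant. For a large constant $C_1$, assume
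$$k\ge(2sQ/\zeta^4)^{2w},\qquad d\ge C_1\zeta^{-2}\log k. \tag{1}$$
It follows that $N\ge\zeta^{-2}$, $(sNQ)^w\le k-2$, and $k\ge10w/\zeta^4$.

Let $h=(h_1,\dots,h_s)$ be independent uniformly random maps $[N]\to\mathbb Z_Q$. Define a distribution $\nu_b^h$ on $\mathcal Y=[N]^s\times\mathbb Z_Q^s$ as follows. Draw $x\sim\mu_b$ and a uniform $I\in[N]^s$, and output $y=(I,z)$ with $z_j=x_j+h_j(I_j)$. For $f:\mathcal Y\to\mathbb R$, write
$$\Lambda_h(f)=\mathbb E_{\nu_1^h}f-\mathbb E_{\nu_0^h}f .$$

**Lemma 6.1.** *Every $f$ that does not depend on $h$ satisfies $\mathbb E_h\,\Lambda_h(f)^2\le4N^{-t}\|f\|_\infty^2$.*

Take orthonormal vectors $e_{j,i,z}$ indexed by $[s]\times[N]\times\mathbb Z_Q$, and set
$$v(y)=s^{-1/2}\sum_{j}e_{j,I_j,z_j}.$$
Let $\mathcal U_h$ contain all vectors
$$w^{-1/2}\sum_{\sigma\in F}e_{j_\sigma,\;i_\sigma,\;\sigma+h_{j_\sigma}(i_\sigma)}\qquad(F\in\mathcal F,\ j_\sigma\in[s],\ i_\sigma\in[N]).$$
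There are at most $(sNQ)^w$ of them. Pad $\mathcal U_h$ with new orthonormal basis vectors to exactly $k-2$ elements. Its elements are unit vectors with pairwise inner products in $[0,1-1/w]$.

The term for $\sigma$ overlaps $v(y)$ exactly when $i_\sigma=I_{j_\sigma}$ and $x_{j_\sigma}=\sigma$. Hence
$$\max_{u\in\mathcal U_h}\langle v(y),u\rangle=\theta\,\mathrm{val}(x). \tag{2}$$

Let $G$ be an independent matrix with $d-1$ rows and i.i.d. $N(0,1/(d-1))$ entries. Put $\Pi(v)=(Gv/\|Gv\|,0)\in\mathbb R^d$, and let $\lambda=1-\theta(V_0+V_1)\in[1/2,1]$. The dataset $P_b$ consists of:

- $m_0\ge\zeta^{-2}$ *probes* $\Pi(v(y))$, for independent $y\sim\nu_b^h$;
- $m_0$ copies of the *rival* $p^\circ=(0,\dots,0,9)$;
- $k-1$ *anchors*, each repeated at least $4wm_0/\zeta^2$ times. These are the points $\Pi(u)$ for $u\in\mathcal U_h$, and $a^\circ=(0,\dots,0,9+\sqrt\lambda)$.

The anchors use up $k-1$ centers. The last center must go to the probes or to the rival, and the better choice reveals $b$.

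**Lemma 6.2.** *For each $b\in\{0,1\}$, the following holds with probability at least $0.99$. Every $X$ with $\mathrm{cost}(P_b,X)\le(1+\zeta)\mathrm{OPT}+100\zeta m_0$ has exactly $1+b$ centers at distance less than $4$ from $p^\circ$.*

**Theorem 6.1.** *Assume (1) and $m\ge k^2$. Every $(\zeta,k^{-2})$-approximation with load $B$ satisfies*
$$B+\log m\ge\frac{t}{4w}\log k .$$

### 6.2 The Optimal Tradeoff

**Theorem 6.2 (main result).** *There are constants $c,C,\epsilon_0>0$ and a function $k_0(\epsilon)\ge1/\epsilon$ with $\log k_0(\epsilon)\le2^{O((\log\log(1/\epsilon))^2)}$ such that the following holds. Let*
$$\epsilon\le\epsilon_0,\qquad k\ge k_0(\epsilon),\qquad d\ge C\epsilon^{-2}\log k,\qquad m\ge k^2 .$$
*Then every $(\epsilon,k^{-2})$-approximation with load $B$, in any number of rounds, satisfies*
$$B+\log m\ge c\,\epsilon^{-2}\log k .$$

For smaller $k$, we can use Sherstov's formulas [18] in place of Theorem 5.1.

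**Theorem 6.3.** *For every $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ such that the following holds. If $\epsilon\le c_\delta$, $k\ge\epsilon^{-C_\delta}$, $d\ge C_1\epsilon^{-2}\log k$, and $m\ge k^2$, then every $(\epsilon,k^{-2})$-approximation with load $B$ satisfies $B+\log m\ge c_\delta\,\epsilon^{-2+\delta}\log k$.*

### 6.3 Summary of Comparison

Table 1 combines Theorems 4.1 and 6.2. It assumes the hypotheses of Theorem 6.2, $\eta=k^{-2}$, and $d\le k^{1/\epsilon}$.

**Table 1: Optimal costs**

| Constraint | Optimum over all protocols |
|---|---|
| $dk^6\le m\le k^{c/(2\epsilon^2)}$ | load $\Theta(\epsilon^{-2}\log k)$ |
| $1\le B\le\frac c2\epsilon^{-2}\log k$ | $k^{\Theta(1/\epsilon^2)}$ sources |

Algorithm 1 attains both rows in one round. In particular, a preliminary exchange of a few scalars, as used in [1], [6], cannot improve either rate.

## 7 Extension to Local Privacy

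Now let each source hold one point, so that $m=n$, and let it send one message of any length. The protocol is *$\alpha$-locally private* if, for every value of the shared randomness, changing a source's point changes the probability of any event about its message by a factor of at most $e^\alpha$. We take $0<\alpha\le1$.

**Theorem 7.1.** *Under the hypotheses of Theorem 6.2, every one-round $\alpha$-locally private $(\epsilon,\eta)$-approximation satisfies*
$$\eta n\ge\min\big\{n/k^2,\ k^{\Omega(1/\epsilon^2)}\sqrt n/\alpha\big\}.$$
*Conversely, $\eta n=k^{O(1/\epsilon^2)}\sqrt{nd\log n}/\alpha$ is achievable.*

## 8 Conclusion

We determined how far the number of data sources can substitute for the length of their messages in $k$-means. For large $k$, the threshold is the JL rate $\epsilon^{-2}\log k$. A one-round combination of DR, QT, and CR is optimal on both sides of it, up to the constant factor in the threshold.

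The results have limits. The constant in Theorem 5.1 is very large, so the lower bound is asymptotic. The sharp rate is proved only for $k\ge k_0(\epsilon)$. We leave open the optimal load for constant $k$, for additive error $\epsilon n$, and for interactive protocols whose downlink is free.

## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

The case $\Delta=0$ is immediate. Otherwise fix $r$ and $x$, and let $\rho=\|p-x\|/r$. Given $z=\langle g_j,p-x\rangle/r$, the $j$th bits of the two sketches differ with probability
$$\frac{\mathrm{dist}(z,2\pi\mathbb Z)}{\pi}=\frac12-\frac4{\pi^2}\sum_{l\ge1\text{ odd}}\frac{\cos lz}{l^2}.$$
Since $z\sim N(0,\rho^2)$, the Hamming distance is binomial with parameters $d'$ and $H(\rho)$. Also $H(\rho)\le\mathbb E|z|/\pi\le\rho/3$, and $H(1)>1/4$.

Every term of $H$ is increasing in $\rho$. The first term alone gives

- $H(\rho)\ge H(1)+\delta/10$ if $\rho^2\ge1/(1-\delta)$;
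- $H(\rho)\le H(1)-\delta/10$ if $\rho^2\le1/(1+\delta)$.

In either case, by Hoeffding's inequality, the comparison with $d'H(1)$ errs with probability at most $e^{-d'\delta^2/50}\le\delta/(36k)$.

We have $4\Pr[\text{far}]=\int_0^4\Pr[\text{far}\mid r]\,d(r^2)$. For $r^2\le(1-\delta)\Delta$, the integrand is at least $1-\delta$. As $\Delta\le4$, the lower bound follows.

For the upper bound, consider only the center nearest to $p$. The range $r^2\le(1+\delta)\Delta$ contributes at most $(1+\delta)\Delta$. The range from there to $36\Delta$ contributes at most $\delta\Delta$. For $r^2\ge36\Delta$,
$$\Pr[\text{far}\mid r]\le2^{d'}(\rho/3)^{d'/4}\le(36\Delta/r^2)^{d'/8},$$
which contributes at most $36\Delta/(d'/8-1)\le\delta\Delta$. ∎

### A.2 Proof of Theorem 4.1

The load and the complexity are clear. Fix $X$. Let $Y_i=4\cdot2^J$ if source $i$ sends 1 and $X$ is far from its sketch, and let $Y_i=0$ otherwise.

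A source sends 1 with probability $2^{-J}$, independently of its sketch. By Lemma 4.1, the mean of $\frac1m\sum_iY_i$ therefore lies between $(1-\delta)^2$ and $1+3\delta$ times $\mathrm{cost}(P,X)/n$.

The $Y_i$ are independent, with variance at most $16\cdot2^J$. By Bernstein's inequality, their average deviates from its mean by more than $\eta/4$ with probability at most $2\exp(-\Omega(m2^{-J}\eta^2))$. The net can be chosen so that there are at most $(300/\eta)^{kd}$ candidates $X$. So with probability at least $2/3$, none of them deviates.

Optimal centers lie in the unit ball, and rounding them to the net adds at most $\eta n/25$ to the cost. The output thus satisfies
$$\mathrm{cost}(P,X)\le\frac{(1+3\delta)(\mathrm{OPT}+\eta n/25)+\eta n/2}{(1-\delta)^2}\le(1+\epsilon)\mathrm{OPT}+\eta n.\qquad∎$$

### A.3 Proof of Lemma 5.1

Let $K=8D$, and take the $T+2$ nodes $0,1,K,4K,\dots,T^2K$. Let $\psi(x)$ be proportional to $1/\prod_{y\ne x}(x-y)$, with the product over the other nodes, and normalize it so that $\psi(0)=1$. As a divided difference, $\psi$ annihilates all polynomials of degree at most $T$.

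Direct evaluation gives $\psi(1)=-\prod_{l\le T}\frac{Kl^2}{Kl^2-1}<0$. Using $i^2\prod_{l\in[T],\,l\ne i}|i^2-l^2|=(T-i)!\,(T+i)!/2$, we also get
$$|\psi(Ki^2)|=\frac{2r_i}{Ki^2-1}\le\frac{4r_i}{Ki^2},\qquad\text{where } r_i=\binom{2T}{T+i}\Big/\binom{2T}{T}\le1 .$$
So the positive and negative parts of $\psi$ have the same mass, and this mass lies in $[1,1+7/K]$.

Let $\phi_0$ and $\phi_1$ be the normalized positive and negative parts. Then $\phi_1(0)=0$ and $\phi_0(0)\ge1-1/D$. Since $\binom{2T}T\ge4^T/(2\sqrt T)$, we have $\sum_{i\ge1}r_i\le\sqrt T$. The mean of $\phi_0$, which equals that of $\phi_1$, is therefore at most $4\sqrt T$. ∎

### A.4 Proof of Lemma 5.2

Choose the generator matrix uniformly at random. Property 1 holds if any $\tau$ columns of the $3\tau$ rows that multiply $r$ are linearly independent. This fails with probability at most $\binom\ell\tau q^\tau q^{-3\tau}\le q^{-\tau}$.

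For $D\ge128$ we have $q^6\le e^D$. Property 2 fails only if some nonzero input is mapped to a word with at least $\ell/D=\tau D^2$ zeros. This has probability at most
$$q^{6\tau}(eD/q)^{\tau D^2}\le e^{\tau D-\tau D^2}.$$
The two failure probabilities sum to less than 1. ∎

### A.5 Proof of Lemma 5.3

View a vector $Z$ with $|Z|=S>s'$ as a collection of $S$ tokens. Let $\mathrm{Sub}_i(Z)$ be the law of the count vector of a uniformly random subset of $i$ tokens.

Under this law, $\prod_\omega(\cdot)_{e_\omega}$ has expectation $\frac{(i)_e}{(S)_e}\prod_\omega(Z_\omega)_{e_\omega}$, where $e=\sum_\omega e_\omega$. Hence, for a polynomial $p$ of degree at most $t'$, the expectation of $p$ is a polynomial in $i$ of degree at most $t'$. Its value at $i=S$ is $p(Z)$.

Let $L_0,\dots,L_{t'}$ be the Lagrange coefficients for extrapolating from $0,\dots,t'$ to $S$. The signed measure $\sum_iL_i\,\mathrm{Sub}_i(Z)$ has the same moments up to degree $t'$ as the point mass at $Z$. Its $\ell_1$ norm is at most
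$$\sum_{i=0}^{t'}\frac{S^{t'}}{i!\,(t'-i)!}=\frac{(2S)^{t'}}{t'!}.$$

In $\psi=\pi_1-\pi_0$, make this replacement for every $Z$ with $|Z|>s'$. The result $\psi'$ is supported on $\{|Z|\le s'\}$ and annihilates polynomials of degree less than $t'$. It also satisfies $\|\psi'-\psi\|_1\le\beta$.

Let $\pi_1'$ and $\pi_0'$ be the normalized positive and negative parts of $\psi'$. Their expectations of $f$ differ by at least $(\gamma-\beta)/(1+\beta/2)\ge\gamma-2\beta$. ∎

### A.6 Proof of Lemma 5.4

Take $\phi_0,\phi_1,M$ from Lemma 5.1 and $\ell,q,\mathrm{Enc}$ from Lemma 5.2. Embed $\Sigma$ in $\mathbb F_q^{3\tau}$, and let $\Omega=[s]\times[\ell]\times\mathbb F_q$.

**Construction.** Draw $x\sim\mu_b$. For each $j\in[s]$, let $\mathbf c^j=\mathrm{Enc}(x_j,r_j)$, with independent uniform $r_j$. Then draw independent counts
$$Z_{j,l,a}\sim\begin{cases}\phi_1&\text{if }a=\mathbf c^j_l,\\ \phi_0&\text{otherwise.}\end{cases}$$
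Let $\pi_b$ be the law of $Z$.

**Moments.** Take a monomial in $Z$ of degree less than $t'=t\tau T$. Call $(j,l)$ *heavy* if some $Z_{j,l,a}$ has exponent above $T$. There are fewer than $t\tau$ heavy pairs.

Given the codewords, the expectation of the monomial is a product over $j$. By Lemma 5.1, its $j$th factor depends only on the heavy coordinates of $\mathbf c^j$. If there are at most $\tau$ of these, then by Lemma 5.2 the average of this factor over $r_j$ does not depend on $x_j$.

Fewer than $t$ indices $j$ have more than $\tau$ heavy coordinates. So the expectation given $x$ depends on fewer than $t$ positions of $x$. It follows that $\pi_0$ and $\pi_1$ have equal moments of degree less than $t'$.

**Certificates.** Take $F\in\mathcal F$, distinct indices $j_\sigma\in[s]$ for $\sigma\in F$, and any codeword $\mathbf c(\sigma)$ of each $\sigma\in F$. Form the set
$$\{(j_\sigma,l,\mathbf c(\sigma)_l):\sigma\in F,\ l\in[\ell]\},$$
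which has $w\ell=w'$ elements. Let $\mathcal F'$ consist of all such sets. Let $f(Z)$ be the largest fraction of a member of $\mathcal F'$ on which $Z$ is positive.

Since $\phi_1(0)=0$, we always have $f(Z)\ge\mathrm{val}(x)$. Indeed, give each symbol of $F$ that occurs in $x$ a position where it occurs and the codeword used there. Give the other symbols unused positions.

Conversely, fix $j$ and a codeword $\mathbf c\ne\mathbf c^j$. The two words agree in fewer than $\ell/D$ coordinates. At the other coordinates, the counts $Z_{j,l,\mathbf c_l}$ are independently positive with probability at most $1/D$. By Hoeffding's inequality, at most $3\ell/D$ of all $\ell$ counts are positive, except with probability $e^{-2\tau D}$.

Over all $j$ and $\mathbf c$, the failure probability is at most $sq^{6\tau}e^{-2\tau D}\le2^\tau e^{-\tau D}\le1/D$. Outside this event, each symbol absent from $x$ contributes at most $3\ell/D$ positive counts to a certificate. Then $f(Z)\le\mathrm{val}(x)+3/D$. Hence
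$$\mathbb E_{\pi_1}f-\mathbb E_{\pi_0}f\ge\gamma-4/D .$$

**Truncation.** Put $s'=\lceil16\sqrt T|\Omega|\rceil+M^2t'$. Since $e^a\le1+2a$ on $[0,1]$, conditional independence gives
$$\mathbb E\,e^{|Z|/M}\le\exp(8\sqrt T|\Omega|/M).$$
Also $1+(2S)^{t'}/t'!\le2(4M)^{t'}e^{S/(2M)}$ and $\mathbf 1\{S>s'\}\le e^{(S-s')/(2M)}$. The quantity $\beta$ of Lemma 5.3 therefore satisfies
$$\beta\le4(4M)^{t'}\exp\Big(\frac{16\sqrt T|\Omega|-s'}{2M}\Big)\le4\big(4Me^{-M/2}\big)^{t'}\le\frac1D .$$
Lemma 5.3 yields $\pi_0',\pi_1'$ on $\{|Z|\le s'\}$ whose expectations of $f$ differ by at least $\gamma-6/D$.

**Listing.** Given $Z\sim\pi_b'$, write down $Z_\omega$ copies of each $\omega\in\Omega$ and $Z_\bot=s'-|Z|$ blanks, in uniformly random order. This defines $\mu_b'$ on $(\Omega\cup\{\bot\})^{s'}$. The value of the string under $\mathcal F'$ is $f(Z)$.

Suppose that we prescribe symbols at $e<t'$ positions, using each $\omega\in\Omega\cup\{\bot\}$ exactly $e_\omega$ times. Given $Z$, the probability of seeing them is $\prod_\omega(Z_\omega)_{e_\omega}/(s')_e$. This is a polynomial of degree $e$ in $Z$, so we have an $(s',t',w')$-pair.

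Finally, $|\Omega|\le6s\tau D^6$ gives the bound on $s'/t'$. The last claim follows from $s'\ge t'$ and $s'>|\Omega|\ge w'$. ∎

### A.7 Proof of Theorem 5.1

Start with the $(1,1,1)$-pair in which $\Sigma=\{0,1\}$, $\mu_b$ is the point mass at $b$, and $\mathcal F=\{\{1\}\}$. Its gap is 1. Define
$$D_i=128i^2,\qquad U_i=D_i\big\lceil2^{1.001^i}\big\rceil,\qquad R_L=\prod_{i\le L}U_i^{16}/D_i^3 .$$
Let $L$ be maximal with $R_L\le R$. Set $T_i=U_i^{16}$ for $i<L$, and $T_L=U_L^{16}\lfloor R/R_L\rfloor$. Since $U_{i+1}\le U_i^2$, we have $U_i^{16}\le T_i\le U_i^{48}$ for all $i\le L$.

Apply Lemma 5.4 with $(D_i,T_i)$ in the order $i=L,L-1,\dots,1$. The gap stays above $1-\sum_i6/D_i>1/2$. The final value of $t/w$ is $R_L\lfloor R/R_L\rfloor\in[R/2,R]$.

Step $i$ replaces $\rho=s/t$ by at most $\rho/U_i+U_i^{195}$. So at the end,
$$\frac st\le1+\sum_{i\ge1}\frac{U_i^{195}}{U_1\cdots U_{i-1}}=:C_0 .$$
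The logarithm of the $i$th term is at most
$$195\cdot1.001^i+O(\log(i+1))-(1000\cdot1.001^i-1001).$$
Hence the series converges, and $C_0$ is an absolute constant.

It remains to bound $w\log s$. We have $L=O(\log\log R)$ and $\log T_i=O(\log R)$. Each step satisfies $\log s'=O(\log s+\log R)$. Thus $\log s$ and $\tau$ remain $(\log R)^{O(1)}$ throughout. The final $w$ is a product of $L$ factors $\tau D_i^3$, so $w\log s\le(\log R)^{O(L)}$. ∎

### A.8 Proof of Lemma 6.1

Expand $f(I,z)=\sum_\chi\hat f_I(\chi)\chi(z)$ in the characters of $\mathbb Z_Q^s$. Put $c_\chi=\mathbb E_{\mu_1}\chi-\mathbb E_{\mu_0}\chi$, and let $S=S(\chi)$ be the set of coordinates on which $\chi$ depends. Then $|c_\chi|\le2$, and $c_\chi=0$ if $|S|<t$. We have
$$\Lambda_h(f)=\sum_\chi c_\chi\,\mathbb E_I\big[\hat f_I(\chi)\,\chi(h_1(I_1),\dots,h_s(I_s))\big].$$

As a function of $h$, the last factor is a character of $\mathbb Z_Q^{sN}$ determined by $(\chi,I_S)$. Distinct pairs $(\chi,I_S)$ give distinct characters. By orthogonality, Jensen's inequality, and Parseval's identity,
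$$\mathbb E_h\Lambda_h(f)^2=\sum_\chi|c_\chi|^2N^{-|S|}\,\mathbb E_{I_S}\big|\mathbb E_{I_{[s]\setminus S}}\hat f_I(\chi)\big|^2\le4N^{-t}\,\mathbb E_I\sum_\chi|\hat f_I(\chi)|^2\le4N^{-t}\|f\|_\infty^2 .\qquad∎$$

### A.9 Proof of Lemma 6.2

All implicit constants in this proof are independent of $c_1$.

**A good event.** An $r\times2$ standard Gaussian matrix has both singular values within $\sqrt2+a$ of $\sqrt r$, except with probability $2e^{-a^2/2}$ [25]. By (1), $G$ therefore preserves all norms in a fixed plane to within a factor $1\pm\zeta$, except with probability $k^{-4}$.

When this holds for a plane containing unit vectors $u,u'$, we have
$$|\langle\Pi(u),\Pi(u')\rangle-\langle u,u'\rangle|=O(\zeta),\qquad\|\Pi(u)-\Pi(u')\|\ge\tfrac{1-\zeta}{1+\zeta}\sqrt{1-\langle u,u'\rangle^2}.$$

Let $p_i$ be the $i$th probe and $x^i$ its underlying string. Put
$$A_i=\max_{u\in\mathcal U_h}\langle p_i,\Pi(u)\rangle,\qquad E_i=|A_i-\theta\,\mathrm{val}(x^i)|.$$
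By (2) and a union bound, $\mathbb EE_i\le O(\zeta)+2k^{-3}=O(\zeta)$.

For two independent probes, $\langle v(y),v(y')\rangle$ is nonnegative and at most the fraction of $j$ with $I_j=I_j'$. Its second moment is thus at most $1/N\le\zeta^2$. Since $m_0\ge\zeta^{-2}$, the Gram matrix $\Gamma$ of the probes has $\mathbb E\|\Gamma\|_F^2=O(\zeta^2m_0^2)$.

By a union bound and the Markov and Chebyshev inequalities, the following hold together with probability at least $0.99$:

- (a) distinct anchors are at distance at least $1/(2\sqrt w)$;
- (b) $\sum_iE_i=O(\zeta m_0)$ and $\big|\sum_i\mathrm{val}(x^i)-m_0V_b\big|=O(\zeta m_0)$;
- (c) $\|\Gamma\|_F=O(\zeta m_0)$.

**The optimum.** Define
$$K_0=1+\lambda=2-\theta(V_0+V_1),\qquad K_1=2-2\theta V_b .$$
Then $K_{1-b}=K_b+\theta\gamma$ for both values of $b$.

The anchors together with the origin have cost at most $m_0K_0\le2m_0$. The anchors together with $p^\circ$ have cost at most $\sum_i(2-2A_i)\le m_0(K_1+O(\zeta))$. Hence $\mathrm{OPT}\le m_0(K_b+O(\zeta))$.

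**Near-optimal solutions.** Any $X$ as in the lemma costs less than $4m_0$. So each anchor has a center within distance $\zeta/\sqrt w$. By (a), these $k-1$ centers are distinct. Exactly one of them, the one near $a^\circ$, is within distance 4 of $p^\circ$. At most one center remains, and there are two cases.

*Case 1: a remaining center is at distance less than 4 from $p^\circ$.* This center and the one near $a^\circ$ are at distance more than 5 from every probe. Probe $i$ therefore pays at least $2-2A_i-4\zeta$. By (b), the cost is at least $m_0(K_1-O(\zeta))$.

*Case 0: there is no such center.* Each copy of $p^\circ$ pays at least $\lambda-2\zeta$. Since $\theta\le1/4$, a probe served by an anchor's center pays at least $2-2A_i-4\zeta\ge1-2E_i$. If the remaining center serves a nonempty set $S$ of probes, they pay in total at least
$$|S|-\frac1{|S|}\Big\|\sum_{i\in S}p_i\Big\|^2\ge|S|-\|\Gamma\|_F .$$
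By (b) and (c), the cost is at least $m_0(K_0-O(\zeta))$.

In Case $1-b$, the cost thus exceeds $\mathrm{OPT}$ by at least $m_0(\theta\gamma-O(\zeta))=\zeta m_0(1/c_1-O(1))$. The permitted excess is at most $102\zeta m_0$. For small enough $c_1$, Case $b$ must hold. ∎

### A.10 Proof of Theorem 6.1

Let $m_0=\lfloor m\zeta^2/(5kw)\rfloor$. From $m\ge k^2$ and $k\ge10w/\zeta^4$, we get $m_0\ge\zeta^{-2}$ and $\zeta m_0\ge m/k^2$.

Give the probes to $m_0$ sources and $p^\circ$ to $m_0$ others. Spread the anchors evenly over the remaining sources. Each anchor then occurs at least $4wm_0/\zeta^2$ times. Divide all coordinates by 10, so that the points lie in the unit ball. Let every source hold $n/m$ copies of its point.

By Lemma 6.2, a fixed rule recovers $b$ from the protocol's output with probability at least $2/3-0.01$. The output distributions for $b=0$ and $b=1$ are therefore at total variation distance at least $1/4$.

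To bound this distance from above, fix $G$ and the shared randomness. Consider a probe source $i$ and a leaf $o$ of its protocol tree. Let $f_{i,o}(y)\in[0,1]$ be the probability that this source, holding the probe for $y$, follows the path to $o$ at all of its own nodes. This function does not depend on $h$.

Now fix $h$, and switch the probes from $\nu_0^h$ to $\nu_1^h$ one at a time. When switching probe $i$, condition on the inputs and private randomness of all other parties. These are independent of probe $i$. The output is then a function of the leaf reached on link $i$.

A leaf $o$ is either inconsistent with the other parties, or is reached with probability $\mathbb Ef_{i,o}(y)$. So the switch changes the output distribution by at most $\frac12\sum_o|\Lambda_h(f_{i,o})|$ in total variation.

Summing over $i$, averaging, and applying Lemma 6.1 gives
$$\tfrac14\le m_0\,2^BN^{-t/2}.$$
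Since $m\ge4m_0$ and $N\ge k^{1/(2w)}$, we conclude that $m2^B\ge k^{t/(4w)}$. ∎

### A.11 Proof of Theorem 6.2

Apply Theorem 5.1 with $R=c_1^2/(4C_0\epsilon^2)$. For small $\epsilon_0$, this $R$ is large enough, and $s\ge t\ge Rw/2\ge16w$. Moreover $\theta^2=w/s\ge1/(C_0R)$, so $\zeta\ge c_1\theta/2\ge\epsilon$.

Set $k_0(\epsilon)=(2s^2/\epsilon^4)^{2w}$ and $C=C_1$. Then (1) holds, and $\log k_0(\epsilon)$ has the stated size. An $(\epsilon,k^{-2})$-approximation is also a $(\zeta,k^{-2})$-approximation. Theorem 6.1 now gives $B+\log m\ge(R/8)\log k$. ∎

### A.12 Proof of Theorem 6.3

By [18, Theorem 1.1], there is a constant $w=w(\delta)$ with the following property. For every $r$, some DNF formula $f:\{0,1\}^r\to\{0,1\}$ of width at most $w$ requires degree $t=\Omega_\delta(r^{1-\delta/2})$ for pointwise approximation within $1/3$.

By linear programming duality, there is a function $\psi$ orthogonal to all polynomials of degree less than $t$, with $\langle\psi,f\rangle>\|\psi\|_1/3$. Its normalized positive and negative parts agree on every set of fewer than $t$ variables. Their expectations of $f$ differ by more than $2/3$.

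Encode $x$ by the symbols $(j,x_j)$ for $j\in[r]$, followed by $w$ distinct constant symbols. Turn each term of $f$ into a certificate by padding it to size $w$ with constant symbols. Add one certificate made of $w-1$ constant symbols and a symbol that never occurs. Then $\mathrm{val}=1-(1-f)/w$.

This is an $(r+w,t,w)$-pair with gap at least $2/(3w)$ and alphabet size $O_\delta(r)$. Choose $r=\Theta_\delta(\epsilon^{-2})$ small enough that $\zeta\ge\epsilon$. Condition (1) then holds for $k\ge\epsilon^{-C_\delta}$, and Theorem 6.1 applies. ∎

### A.13 Proof of Theorem 7.1

**Lower bound.** Use the parameters of Appendix A.11, with all points scaled by $1/10$. For a small constant $c_2$, put
$$\beta=c_2\min\big\{\zeta^2/(kw),\ N^{t/2}/(\alpha\sqrt n)\big\}.$$
Form $\lfloor n/4\rfloor$ disjoint pairs of sources. Independently, each pair holds a fresh probe and $p^\circ$ with probability $\beta$, and two copies of $a^\circ$ otherwise. Spread the anchors evenly over the other sources.

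With probability at least $0.99$, the number $m_0$ of probes lies in $[n\beta/10,\,n\beta/2]$. In that case $m_0\ge\zeta^{-2}$, and each anchor occurs at least $4wm_0/\zeta^2$ times. If $\eta n\le\zeta n\beta/10$, Lemma 6.2 therefore forces the outputs for $b=0$ and $b=1$ to be at total variation distance at least $1/4$.

Fix $G$, the shared randomness, and one pair of sources. Measure their messages $o,o'$ against their distributions on input $a^\circ$. Let $f_o(y)$ be the density of the first message on probe $y$, and let $f'(o')$ be the density of the second on $p^\circ$. By privacy, both lie in $[e^{-\alpha},e^\alpha]$.

Given $h$ and $b$, the joint density of the two messages is
$$1-\beta+\beta f'(o')\,\mathbb E_{\nu_b^h}f_o\ \ge\ e^{-2}.$$
Changing $b$ changes it by $\beta f'(o')\Lambda_h(f_o-1)$. By Lemma 6.1, the expected $\chi^2$-divergence is $O(\beta^2\alpha^2N^{-t})$. The same bound holds for the Kullback–Leibler divergence.

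Given $h$, the pairs are independent, and the other messages do not depend on $b$. By Pinsker's inequality, the total variation distance is $O(\beta\alpha\sqrt nN^{-t/2})=O(c_2)$. This is less than $1/4$ for small $c_2$.

Hence $\eta n>\zeta n\beta/10$. Since $N^{t/2}\ge k^{R/8}$ and $k\ge k_0(\epsilon)$, the stated bound follows.

**Upper bound.** Run Algorithm 1 with $B=1$, and apply randomized response to the single bit. In this case $J=d'$, so $a_i$ is the whole sketch whenever the bit is 1. The variable $Y_i$ of Appendix A.2 is thus the bit times a number known to the server.

Replace the bit by its unbiased estimate, and let the server minimize the sum of the resulting variables. These have the same means as the $Y_i$ and magnitude $O(2^{d'}/\alpha)$. Hoeffding's inequality and a union bound over a $1/n$-net give additive error $O(2^{d'}\sqrt{nkd\log n}/\alpha)$. Since $k\ge1/\epsilon$, we have $2^{d'}=k^{O(1/\epsilon^2)}$. ∎
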